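# APPROXIMATE SOLVABILITY OF NONCONVEX EQUILIBRIUM PROBLEMS: AN ISOPERIMETRIC CRITERION FOR PROX-REGULAR SETS IN $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For every uniformly prox-regular subset of $\mathbb R^n$, bounded or not, we determine the smallest residual that can be guaranteed for all normalized bounded Lipschitz variational inequalities, up to a factor depending only on $n$. It is the largest scale at which the Euler characteristics of parts of the set satisfy an isoperimetric inequality. This gives a necessary and sufficient condition for the approximate solvability, without coercivity, of all uniformly continuous equilibrium problems that are Lipschitz and uniformly regular in the second variable.

*Key words and phrases:* Uniform prox-regularity, Approximate equilibria, Euler characteristic, Isoperimetric inequality.

*2020 Mathematics Subject Classification.* Primary 49J40, 47H11; Secondary 49J52, 53C65.

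## 1. INTRODUCTION

Equilibrium problems provide a common format for variational inequalities, games and fixed point problems. When the feasible set $C$ is uniformly $r$-prox-regular instead of convex, Noor and Noor [14] and Bounkhel and Al-Senan [3] study the problem

$$\text{(GEP)}\qquad \text{Find } \bar x\in C \text{ such that } F(\bar x,y)+\rho|y-\bar x|^2\ge 0\quad\forall y\in C .$$

In [3] a proximal scheme is shown to converge to a solution along a subsequence. There a solution is assumed to exist, $F(x,\cdot)$ is $\gamma$-Lipschitz, and $F$ is strongly monotone with a modulus $\sigma>\gamma/r$. The last two conditions force $\operatorname{diam}C\le 2\gamma/\sigma<2r$, so only small sets are covered. The analysis of later schemes, such as [9], also presupposes a solution.

On a large or unbounded set, a question comes before the choice of any scheme: *what accuracy can be guaranteed at all, and in which part of the set?*

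The known answers are qualitative. On a compact prox-regular set, solutions exist if the Euler characteristic $\chi(C)$ is nonzero [1]. Cornet and Czarnecki [5] prove a converse for compact epi-Lipschitzian domains. For finite polyhedra, Shi [19] shows that local cut points can force additional fixed points. For manifolds of bounded geometry, Weinberger [20] identifies the obstruction to a uniformly nonvanishing vector field with an Euler class in the uniformly finite homology of [2]; see also [11].

We give a quantitative answer for every uniformly prox-regular $C\subset\mathbb R^n$ and every region $X\subset C$. Cover a part of $C$ near $X$ by finitely many balls of radius $s$. Let $\chi$ be the Euler characteristic of the covered set. Let $g$ count the thin passages through which one can leave it, and let $w$ count the balls along the rest of its boundary. Consider the inequalities

$$-Mw\le\chi\le g+Mw ,$$

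where $M$ is a dimensional constant. Theorem 3.4 shows that the worst-case residual on $X$, over normalized bounded Lipschitz variational inequalities, is comparable to the largest scale $s$, below a fixed fraction of $r$, at which these inequalities always hold. The constants depend only on $n$. The set need not be compact, smooth or of constant dimension.

For example, remove from $\mathbb R^n$, $n\ge2$, the open unit balls centered on a $4$-separated set $Z$. All bounded Lipschitz variational inequalities on the remaining set have approximate solutions if and only if

$$\sup_{z\in\mathbb R^n,\ t\ge1}t^{1-n}\,\#(Z\cap B(z,t))=\infty .$$

For $Z=4\mathbb Z^n$, the best residual that can be guaranteed within distance $t$ of the origin has exact order $t^{-1/(n-1)}$.

The idea of cancelling indices along a bounded flow comes from [2, 20]. Combining isoperimetry with finitely many local models is familiar from quantitative topology [4]. To apply these ideas to singular sets, we use an index count that is exact at thin passages, and we make all modifications on convex blow-up limits.

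Section 2 contains the definitions and the classical facts that we use. In Section 3 we prove the index count (Proposition 3.1), the existence result (Proposition 3.2) and the local modifications (Proposition 3.3). The main theorem and its consequences follow.

## 2. PRELIMINARIES

We write $B(x,t)$ and $\bar B(x,t)$ for open and closed balls, $d_C$ for the distance to $C$, and $N_C(x)$ for the proximal normal cone. A set is *$s$-separated* if its distinct points are at distance at least $s$. Throughout, $0<r<\infty$.

**Definition 2.1.** A nonempty closed set $C\subset\mathbb R^n$ is *uniformly $r$-prox-regular* if

$$\langle v,y-x\rangle\le\frac{|v|}{2r}|y-x|^2\qquad\forall x,y\in C,\ v\in N_C(x).\tag{2.1}$$

We recall from [6, 15] that this holds if and only if each $z$ with $d_C(z)<r$ has a unique nearest point $P_Cz$. For such $z$, one has $y=P_Cz$ if and only if $y\in C$, $z-y\in N_C(y)$ and $|z-y|<r$. The map $P_C$ is $2$-Lipschitz on $\{d_C\le r/2\}$.

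From now on $C$ is such a set. For $x,y\in C$ with $|x-y|\le r$ and $t\in[0,1]$,

$$d_C(x+t(y-x))\le t(1-t)|y-x|^2/r.\tag{2.2}$$

Indeed, let $d$ be the left side. Applying (2.1) at the projected point, with test points $x$ and $y$, gives $2rd-d^2\le t(1-t)|y-x|^2$, and $d\le r$. In particular,

$$|P_C(x+t(y-x))-x|\ge t|y-x|/2\qquad\text{if }|y-x|\le r/2.\tag{2.3}$$

The following fact is known (see [16]). We include its short proof.

**Proposition 2.1.** *If $s<r$ and $D=C\cap\bar B(p,s)$ is nonempty, then $D$ is uniformly $r$-prox-regular.*

*Proof.* Let $d_D(z)<r$. A nearest point of $D$ to $z$ is at distance less than $r$ from both $z$ and $p$. Hence $y_t=P_C((1-t)z+tp)$ is defined and continuous on $[0,1]$, and $y_1\in D$. If $y_0\in D$, it is the unique nearest point to $z$. Otherwise $|y_t-p|=s$ for some $t$. Since $y_t$ uniquely minimizes $(1-t)|y-z|^2+t|y-p|^2$ on $C$, it is the unique nearest point of $D$ to $z$. □

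We use two further classical results.

*Degree formula* [7]. If $G$ is Lipschitz on the closure of a ball $O$ and $|G|\ge s$ on $\partial O$, then

$$\int_{O\cap\{|G|<s\}}\det G'(x)\,dx=\operatorname{vol}B(0,s)\cdot\deg(G,O,0).\tag{2.4}$$

*The Gale–Hoffman theorem* [18, Chapter 11]. Consider a finite directed graph with integer bounds $l\le u$ on the edges, and integers $b(p)$ of sum zero on the vertices. There is an integer flow between $l$ and $u$ with net outflow $b$ if and only if, for every vertex set $J$,
$$b(J)\le u(\text{edges leaving }J)-l(\text{edges entering }J).$$

Next we define the quantity to be estimated. A field $V:\mathbb R^n\to\mathbb R^n$ gives the bifunction $F(x,y)=\langle V(x),x-y\rangle$ and the *residual*

$$R_V(x)=|x-P_C(x+V(x))|.$$

For $|V|<r$, a point $x\in C$ solves (GEP) with $\rho=1/2$ exactly when $R_V(x)=0$.

**Definition 2.2.** Let $\mathcal V$ be the class of $1$-Lipschitz fields with $|V|\le r/100$. The *guaranteed residual* on a nonempty set $X\subset C$ is
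$$E(X)=\sup_{V\in\mathcal V}\ \inf_{x\in X}R_V(x).$$

This is an analogue of Goebel's minimal displacement [8]. By Kirszbraun's theorem, every bounded Lipschitz field on $C$ has a positive multiple that extends to a member of $\mathcal V$. For $V\in\mathcal V$, the function $R_V$ is $5$-Lipschitz on $C$ and is at most $r/50$ there.

**Definition 2.3.** Let $0<s\le r/100$. An *$s$-block* is a finite $s$-separated set $S\subset C$, whose points we call *centers*. Put
$$K=C\cap\bigcup_{p\in S}\bar B(p,s),\qquad K^\circ=C\cap\bigcup_{p\in S}B(p,s),\qquad C_\sigma=C\cap\bigcap_{p\in\sigma}\bar B(p,s),$$
$$\chi(S)=\sum_{\emptyset\ne\sigma\subset S,\ C_\sigma\ne\emptyset}(-1)^{\#\sigma-1}.$$
The *rim* is $K\setminus K^\circ$. For $p\in S$ and a unit vector $e$, the cap
$$\{x\in C:\ |x-p|=s,\ \langle x-p,e\rangle>0\}$$
is a *gate*, with center $p$ and direction $e$, if:

1. it is nonempty and meets no other closed ball of the block;
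2. $C\cap\bar B(p,s)$ lies within $s/100$ of the line $p+\mathbb Re$.

Two gates are either equal or disjoint, and each center has at most two. Let $g(S)$ be the number of gates. Let $w(S)$ be the number of centers whose closed ball contains a rim point lying in no gate. The block is *$M$-balanced* if
$$-Mw(S)\le\chi(S)\le g(S)+Mw(S).\tag{2.5}$$

By Proposition 2.1, every nonempty $C_\sigma$ is uniformly $r$-prox-regular, and hence is a retract of a closed ball. So $\chi(S)$ is the Euler characteristic of $K$. Here are three examples.

1. If $C$ is compact and $K^\circ=C$, then $g=w=0$, and (2.5) says that $\chi(C)=0$.
2. If $C$ is a half-line and $K^\circ$ is an initial interval, then $\chi=g=1$ and $w=0$. The block is balanced.
3. Let $C\subset\mathbb R^3$ be a spherical shell that tapers into a half-line. A block covering the shell and an initial part of the half-line has $\chi=2$, $g=1$ and $w=0$. It is unbalanced for every $M$.

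## 3. MAIN RESULTS

Fix $0<s\le r/100$ and an $L$-Lipschitz map $f:\{d_C<5s\}\to C$ with $|f(x)-x|\le r/10$. For a uniformly $r$-prox-regular set $D\subset C$, the map $f_D=P_D\circ f$ is $2L$-Lipschitz on $\{d_D<5s\}$. Define a signed measure on $D$ by

$$\mu_D(A)=\frac1{\operatorname{vol}B(0,s)}\int_{\{x:\ |x-f_D(x)|<s,\ f_D(x)\in A\}}\det(I-f_D'(x))\,dx$$

for bounded Borel sets $A$. Put $\mu_\emptyset=0$ and $\Lambda=2^{5^n}(2+4L)^n$.

Call $p\in C$ *moving* if $|f(p)-p|\ge30(L+1)s$. A gate with moving center $p$ and direction $e$ is an *exit* if $\langle f(p)-p,e\rangle>0$.

**Proposition 3.1.** *Let $S$ be an $s$-block.*

*(a) For $p\in C$ we have $|\mu_C|(\bar B(p,s))\le\Lambda$. This quantity is zero if $p$ is moving.*

*(b) $|\chi(S)-\mu_C(K^\circ)|\le\Lambda\,(w(S)+g(S))$.*

*(c) If the center of every gate is moving and $g^+$ is the number of exits, then*
$$|\chi(S)-\mu_C(K^\circ)-g^+|\le\Lambda\,w(S).$$

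*Proof.* A point $x$ belongs to the domain of integration and has $f_D(x)=y$ exactly when

$$y\in D,\qquad |x-y|<s,\qquad f(x)-y\in N_D(y).\tag{3.1}$$

Hence $\mu_D=\mu_{D'}$ on any open set in which $D$ and $D'$ coincide. If $y\in\bar B(p,s)$, then $x\in B(p,2s)$, and so

$$|\mu_D|(\bar B(p,s))\le(2+4L)^n.\tag{3.2}$$

If $\emptyset\ne D\subset\bar B(p,s)$, deforming $f_D$ to the constant $p$ gives $\deg(I-f_D,B(p,3s),0)=1$. By (2.4), $\mu_D$ then has total mass $1$.

Let $p$ be moving and put $v=f(p)-p$. For $y\in\bar B(p,s)$ and $|x-y|<s$,

$$|f(x)-y-v|\le(2L+1)s\le|v|/10.\tag{3.3}$$

In particular $f(x)\ne y$. Since $f_C=f$, this proves (a).

Consider
$$\nu=\sum_{\emptyset\ne\sigma\subset S}(-1)^{\#\sigma-1}\mu_{C_\sigma}.$$
This measure is carried by $K$ and has total mass $\chi(S)$. On $B(p,s)$, $p\in S$, the terms indexed by $\sigma\not\ni p$ and by $\sigma\cup\{p\}$ cancel. Only $\mu_{C_{\{p\}}}$ remains, and it equals $\mu_C$ there. Thus $\nu=\mu_C$ on $K^\circ$.

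Each ball of the block meets at most $5^n$ balls of the block. By (3.2), its $|\nu|$-measure is at most $\Lambda$. This proves (b). It also proves (c), once we show that a gate with moving center has $\nu$-measure $1$ if it is an exit and $0$ otherwise.

Let $p,e$ be the center and direction of such a gate, and put $D=C_{\{p\}}$. On the gate, $\nu=\mu_D$. By (2.2), the point $p+sv/(2|v|)$ is within $s/20$ of $C$. It is therefore within $0.06s$ of $p+\mathbb Re$, which gives

$$|\langle v,e\rangle|\ge0.99|v|.\tag{3.4}$$

Choose $e'=\pm e$ with $\langle v,e'\rangle>0$. Let $y\in D$ satisfy $|y-p|=s$ and $\langle y-p,e'\rangle\le0$. Then $|p-y-se'|\le s/50$. For $|x-y|<s$, (3.3) and (3.4) yield
$$\langle f(x)-y,p-y\rangle\ge0.87|v|s>\frac{|f(x)-y|}{2r}s^2 .$$
By (2.1) for $D$, condition (3.1) fails at $y$. Also $\mu_D=\mu_C=0$ on $B(p,s)$. So the whole unit mass of $\mu_D$ lies on the cap in direction $e'$, as required. □

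It follows that an unbalanced block is a finite list of points containing an approximate solution of every problem. Put $M_0=2^{5^n}18^n$.

**Proposition 3.2.** *If an $s$-block $S$ is not $M_0$-balanced, then for every $V\in\mathcal V$ some $p\in S$ satisfies $R_V(p)<150s$.*

*Proof.* Apply Proposition 3.1 to $f=P_C\circ(I+V)$, with $L=4$. If the conclusion fails, all centers are moving. Then $\mu_C(K^\circ)=0$ and $|\chi(S)-g^+|\le M_0w(S)$. Since $0\le g^+\le g(S)$, the block is $M_0$-balanced. □

For the converse we work at unit scale, with $r$ large. Let $\mathcal N$ be a maximal $1$-separated subset of $C$. Each $p\in\mathcal N$ has a *core* $B_p=B(p,1/10)$ and a *cell*
$$Y_p=\{x\in C:\ |x-p|\le|x-q|\ \ \forall q\in\mathcal N\}\subset B(p,1).$$
Join distinct $p,q\in\mathcal N$ by an edge if their *wall* $Y_p\cap Y_q$ is nonempty. Each vertex has at most $5^n$ neighbors.

For an edge $pq$, let $m$ be its midpoint, $\ell=|p-q|/2$ and $O_{pq}=B(m,\ell+1/5)$. Given $0<\delta\le1/100$, call the edge *thin* if $C\cap B(m,10)$ lies within $\delta$ of the line $pq$, and *thick* otherwise. For a thin edge,

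$$B(m,\ell+2/5)\text{ meets no cell other than }Y_p\text{ and }Y_q.\tag{3.5}$$

To see this, use the coordinate along the line with origin $m$. The wall lies within $\delta$ of $m$. So any other vertex in $B(m,10)$ has a coordinate $t'$ with $|t'|\ge\ell-2\delta$, and separation then gives $|t'|\ge\ell+1-\delta$. A point of $C\cap B(m,\ell+2/5)$ with coordinate $t$ is within $\big||t|-\ell\big|+\delta<\ell+1-\delta-|t|$ of $\{p,q\}$. This proves (3.5). In particular, for a thin edge, $O_{pq}$ meets no third core and contains the midpoint of no other thin edge.

For $0<\theta\le1$, a *$\theta$-field* is a field $V$ whose supremum norm and Lipschitz constant are at most $1/\theta$. We always assume $r\ge100/\theta$. We define $f=P_C\circ(I+V)$ and $R_V$ on $\{d_C\le r/4\}$, and set $R_V=\infty$ elsewhere. Note that $R_V\ge d_C$.

A $\theta$-field is *concentrated* if $R_V\ge\theta$ at every point of $\mathbb R^n$ outside the cores. Its *charges* are then
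$$\operatorname{ch}(p)=\deg(I-f,B_p,0).$$

**Proposition 3.3.** *There are $\theta'\in(0,\theta]$ and $r'$, depending only on $n$, $\theta$ and, in (b), on $\delta$, with the following property. If $r\ge r'$ and $V$ is a $\theta$-field, each of the following moves can be made, and the result $V'$ is a $\theta'$-field.*

*(a) Given $p\in\mathcal N$, change $V$ inside $B(p,3)$ so that $R_{V'}(x)\ge\theta'$ at every $x\notin B_p$ for which $|x-p|\le2$ or $R_V(x)\ge\theta$.*

*(b) Let $V$ be concentrated. Let $pq$ be thick, or thin with $\langle f(m)-m,q-p\rangle\ge0$. Change $V$ inside $O_{pq}$ so that $V'$ is concentrated, $\operatorname{ch}(p)$ increases by $1$, $\operatorname{ch}(q)$ decreases by $1$, and the other charges are unchanged.*

*(c) Let $V$ be concentrated and $\operatorname{ch}(p)=0$. Change $V$ inside $B_p$ so that $R_{V'}\ge\theta'$ on $B_p$.*

*Proof.* **Reduction to convex sets.** Suppose that a move fails with $\theta'=1/j$ and $r'=100j$ for all large $j$, for data $C_j,\mathcal N_j,V_j,p_j,q_j$. Translate $p_j$ to $0$. Along a subsequence, $C_j$ and $\mathcal N_j$ converge in the Painlevé–Kuratowski sense, $q_j$ converges, and $V_j$ converges locally uniformly. In (b) we may also assume that the edges are all thin or all thick. Denote the limits by $C,\mathcal N,q,V$.

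By (2.2), $C$ is convex, and $P_{C_j}\to P_C$ locally uniformly. The hypotheses on residuals, charges and signs pass to the limit. If the edges are thick, then $\dim C\ge2$.

It suffices to make the move for the limit data, with $V'-V$ Lipschitz and compactly supported in the indicated open ball, and with "$R_{V'}>0$" in place of "$R_{V'}\ge\theta'$". Indeed, the fields $V_j'=V_j+V'-V$ then have uniformly bounded norms and Lipschitz constants. Their residuals converge to $R_{V'}$ uniformly on $\bar B(0,4)$, and nothing changes outside this ball. A limit of points where a lower bound is required is again such a point. So the residuals have a common positive lower bound at these points for large $j$. The degrees are also stable. This contradicts the choice of the data.

So let $C$ be convex with $p=0\in C$, and let $H$ be its linear span. Call the zeros of $R_V$ *solutions*. They lie in $C$ and depend only on $V|_C$. The same is true of the charges, by a linear homotopy between extensions. A Lipschitz change on $C$ with compact support in an open ball extends to such a change on $\mathbb R^n$. We may therefore work on $C$.

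**The case $\dim H\ge2$.** Let $O$ be the ball allowed for the move. Choose a smaller concentric open ball $O'$ containing $\bar B(0,2)$ in (a), both closed cores in (b), and all solutions in $B_0$ in (c). Let $\psi$ be a Lipschitz cutoff with values in $[0,1]$, compactly supported in $O$ and equal to $1$ near $\overline{O'}$.

Fix $o$ in the relative interior $\operatorname{ri}C$. Mollify $(1-\eta)f+\eta o$ on $H$, for small $\eta>0$, and add a small constant given by Sard's theorem. We obtain a smooth map $\tilde f:H\to\operatorname{ri}C$, as close to $f$ on $H\cap\bar O$ as we wish, whose fixed points are nondegenerate.

First add $\psi\,(f-I-V)$ to $V$. This moves $x+V(x)$ towards its projection and leaves $f$ unchanged. Then add $\psi\,(\tilde f-f)$, which changes $f$ arbitrarily little. Thus no solution appears where $R_V\ge\theta$, the charges in (b) and (c) are preserved, and in (c) no solution appears in $O\setminus O'$.

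The field now equals $\tilde f-I$ on $C$ near $\overline{O'}$. The solutions in $O'$ are its finitely many nondegenerate zeros in
$$G=O'\cap\operatorname{ri}C,$$
which is a connected open subset of $H$. By the reduction property of the degree, each zero has index $\operatorname{sgn}\det(I-\tilde f')$.

Since $\dim H\ge2$, three standard operations can be made with compact support in $G$ (see [13]).

- A zero can be moved to any unoccupied position by composing the field with a diffeomorphism. Its index, and the field near the other zeros, are preserved.
- Two zeros of indices $1$ and $-1$ can be created in a small ball.
- Zeros of total index $0$ inside a closed ball contained in $G$ can be removed, by Hopf's theorem.

For (a), move all zeros in $G$ into $G\cap B_0$. For (b), create a pair, move the positive zero into $B_p$, and move the negative one into $B_q$. For (c), gather all zeros in a small ball and remove them.

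**The case $\dim H\le1$.** If $C=\{0\}$, then (a) is trivial, and (b) and (c) do not occur. Otherwise $C$ is an interval, and only the component $v$ of $V$ along $H$ matters. The solutions are the zeros of $v$ and the endpoints at which $v$ points out of $C$. For a concentrated field, the one-dimensional degree gives

$$\operatorname{ch}(p)=1-\#\{x\in C\cap\partial B_p:\ v(x)\text{ points away from }p\}.\tag{3.6}$$

For (a), consider the positive side of $0$. If $3\notin C$, set $v=-1$ on $C\cap[1/10,3)$. If $3\in C$, perturb $v$ slightly near $5/2$ so that $v(5/2)\ne0$, and give it this constant value on $[1/10,5/2]$. Treat the negative side symmetrically and interpolate in the core.

In (b) the edge is thin. By (3.5) and the sign hypothesis, $v$ points from $p$ to $q$ everywhere between the two cores. Reverse it there, interpolating in the halves of the cores that face each other. Formula (3.6) gives the required change of charges.

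In (c), formula (3.6) allows us to assume that $1/10$ is an interior point of $C$ and that $v>0$ on $C\cap\partial B_0$. Make $v$ positive throughout $C\cap\bar B_0$. □

We can now prove the main theorem. Say that $X\subset C$ is *$M$-balanced at scale $s$* if every $s$-block contained in $\{d_X\le Ms\}$ is $M$-balanced.

**Theorem 3.4.** *For each $n$ there is $M_n\ge M_0$, and for each $M\ge M_n$ there is $a=a(n,M)\in(0,1/M]$, such that the following holds. Let $C\subset\mathbb R^n$ be uniformly $r$-prox-regular, let $\emptyset\ne X\subset C$, and let $0<s\le ar$.*

1. *If $X$ is not $M$-balanced at scale $s$, then $E(X)\le s/a$.*
2. *If $X$ is $M$-balanced at scale $s$, then $E(X)\ge as$.*

*Consequently, let $s^*(X)$ be the supremum of the scales in $(0,ar]$ at which $X$ is $M$-balanced, with $\sup\emptyset=0$. Then*
$$a\,s^*(X)\le E(X)\le s^*(X)/a .$$

*Proof.* In case 1, Proposition 3.2 and the Lipschitz bound for $R_V$ give $E(X)\le(150+5M)s$. So it suffices that $a\le1/(150+5M)$. The final assertion follows from 1 and 2, using $E(X)\le r/50$ when $s^*(X)=ar$. We prove 2.

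**Step 1: a concentrated field.** Consider any uniformly $r$-prox-regular set with $r$ large, and its net $\mathcal N$. Color $\mathcal N$ with at most $21^n$ colors so that each color class is $10$-separated.

Start from $V=0$. For each color in turn, make move (a) at all vertices of that color simultaneously. The supports have disjoint closures, so the conclusions and bounds of Proposition 3.3 hold for the combined change. Points at distance more than $2$ from $\mathcal N$ have residual at least $1$.

After the last color we have a concentrated $\theta_0$-field $V$. Both $\theta_0$ and the required lower bound on $r$ depend only on $n$. Put
$$L=2+2/\theta_0,\qquad s_0=\frac{\theta_0}{30(L+1)},\qquad\delta=\frac{s_0}{1000},\qquad M_n=\max\{M_0,\,2/s_0\}.$$

Assertion 2 is invariant under dilations, so we may assume $s=s_0$. By taking $a$ small, we may assume that $r$ exceeds any given number depending only on $n$ and $M$. In particular, Proposition 3.1 applies to $f=P_C\circ(I+V)$, and $1/r\le\delta$.

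Every point of $C$ outside the cores is moving. The set $\{R_V<s\}$ lies in the cores. Hence $\mu_C$ is carried by the balls $B(p,1/5)$, $p\in\mathcal N$, and (2.4) gives

$$\mu_C(B(p,1/5))=\operatorname{ch}(p).\tag{3.7}$$

Orient each thin edge from $p$ to $q$ so that $\langle f(m)-m,q-p\rangle\ge0$. Orient the thick edges arbitrarily. Put $\mathcal N_X=\{p\in\mathcal N:d_X(p)\le1\}$.

**Step 2: cut inequalities.** Let $J\subset\mathcal N_X$ be finite. A *cut edge* is an edge with exactly one end in $J$. Let $b^+$ and $b^-$ count the thin cut edges leaving and entering $J$, and let $b_0$ count the thick cut edges. We claim that

$$-b^+-M'b_0\le\sum_{p\in J}\operatorname{ch}(p)\le b^-+M'b_0\tag{3.8}$$

for an integer $M'=M'(n,M)$.

Let $S$ be a maximal $s$-separated subset of $Y=\bigcup_{p\in J}Y_p$. It lies within $2\le Ms$ of $X$, so it is $M$-balanced. We have $Y\subset K^\circ$, and $K$ lies within $s$ of $Y$. By (3.7),
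$$\mu_C(K^\circ)=\sum_{p\in J}\operatorname{ch}(p).$$

Let $x$ be a rim point in the ball with center $z$. The projection onto $C$ of the segment $[z,x]$ starts in $Y$ and ends outside $Y$. It therefore meets the wall of a cut edge, and both $x$ and $z$ are within $2s$ of that wall. Each thick wall accounts in this way for at most $Q=(5/s)^n$ centers.

Now take a thin cut edge $pq$ with $p\in J$, whatever its orientation. Put $e=(q-p)/|q-p|$ and $t(x)=\langle x-m,e\rangle$. By (3.5), $Y$ coincides with $C\cap\{t\le0\}$ in $B(m,2/5)$. The centers in this ball have coordinates that differ by at least $s-2\delta$. Let $z$ be the one with the largest coordinate. The wall is covered by $K^\circ$, so $-s<t(z)\le0$ and $|z-m|\le2s$.

Let $W$ be the cap of $z$ in direction $e$. Its points satisfy $t\ge t(z)+s-2\delta$, so they lie in no other ball of the block. It is nonempty, because the projection of $[z,q]$ stays within $\delta$ of that segment and must cross it. Also $C\cap\bar B(z,s)$ is within $2\delta$ of $z+\mathbb Re$. So $W$ is a gate.

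Every rim point $x$ within $2s$ of this wall belongs to $W$. Indeed, $x\notin Y$ gives $t(x)>0\ge t(z)$, and $|x-z|\ge s$ then gives $t(x)\ge t(z)+s-2\delta$. Thus only the ball of $z$ can contain $x$.

The center $z$ is moving, and $f(m)-m$ differs from $f(z)-z$ by at most $2(L+1)s\le|f(z)-z|/10$. By (3.4), $W$ is an exit exactly when the edge leaves $J$.

The centers of all gates are near walls, so they are all moving. We have shown that
$$w(S)\le Qb_0,\qquad g(S)\le b^++b^-+2Qb_0,\qquad b^+\le g^+\le b^++2Qb_0 .$$
Proposition 3.1(c) and (2.5) now give (3.8), for any integer $M'\ge(M+\Lambda+2)Q$.

**Step 3: a bounded flow.** There are integers $k$ on the oriented edges, with $k\in\{0,1\}$ on thin edges and $|k|\le M'$ on thick edges, such that

$$\operatorname{ch}(p)+\sum_{\text{edges leaving }p}k-\sum_{\text{edges entering }p}k=0\qquad\forall p\in\mathcal N_X.\tag{3.9}$$

To obtain (3.9) on a finite set $J_0\subset\mathcal N_X$, merge all other vertices into one and delete loops. Prescribe the net outflow $-\operatorname{ch}(p)$ at each $p\in J_0$, and the opposite total at the merged vertex. The Gale–Hoffman conditions for $J\subset J_0$ and for its complement are the two inequalities (3.8). The graph is locally finite and each edge has finitely many possible values, so a diagonal argument gives (3.9) on all of $\mathcal N_X$.

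**Step 4: cancellation.** Color the edges with a number of colors depending only on $n$, so that edges of one color are at distance at least $10$. We make the moves one color at a time.

First make move (b) on every thin edge with $k=1$. By (3.5), these moves do not disturb the sign condition on other thin edges. Then make move (b) $|k|$ times on every thick edge, in the direction given by the sign of $k$. By (3.9), all charges in $\mathcal N_X$ now vanish. Finally make move (c) at all these vertices.

The number of rounds is bounded in terms of $n$ and $M$, and the cores of the remaining vertices miss $X$. So, for $r$ sufficiently large, we obtain a $\theta_1$-field $V_1$ with $R_{V_1}\ge\theta_1$ on $X$, where $\theta_1=\theta_1(n,M)$.

Put $\lambda=(3+2/\theta_1)^{-1}$. The field $\lambda\,(P_C(x+V_1(x))-x)$ is $1$-Lipschitz and bounded by $1$ on $C$, so it extends to a member of $\mathcal V$. By (2.3), its residual on $X$ is at least $\lambda\theta_1/2$. This is at least $as_0$ when $a$ is small enough. □

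We return to general bifunctions. Let $O\supset C$ be open. Call $F:C\times O\to\mathbb R$ *admissible*, with constants $\gamma>0$ and $\beta\ge0$, if the following hold.

- $F(x,x)=0$, and $F(x,\cdot)$ is $\gamma$-Lipschitz.
- $F(x,\cdot)$ is $\beta$-uniformly regular in the sense of [3]: each proximal subgradient $\xi$ at $y\in O$ satisfies $\langle\xi,z-y\rangle\le F(x,z)-F(x,y)+\beta|z-y|^2$ for all $z\in O$.
- $F$ is uniformly continuous on $\{(x,y)\in C\times C:|x-y|\le t\}$ for every $t$.

Say that (GEP) is *approximately solvable* if for every $\varepsilon>0$ some $x\in C$ satisfies $F(x,y)+\rho|y-x|^2\ge-\varepsilon$ for all $y\in C$.

**Corollary 3.5.** *Let $C$, $M$ and $a$ be as in Theorem 3.4. The following are equivalent.*

*(a) (GEP) is approximately solvable for every admissible $F$ and every $\rho\ge\beta+\gamma/(2r)$.*

*(b) For every admissible $F$ with $F(x,y)+F(y,x)\le0$ on $C\times C$, (GEP) is approximately solvable for some $\rho\ge0$.*

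*(c) For every $s\in(0,ar]$, some $s$-block is not $M$-balanced.*

*(d) There are such blocks for arbitrarily small $s$.*

*Proof.* The implications (a)⇒(b) and (c)⇒(d) are clear.

(b)⇒(c). If (c) fails, Theorem 3.4 gives $V\in\mathcal V$ with $R_V\ge\varepsilon>0$ on $C$. The bifunction
$$F(x,y)=\langle V(x),x-y\rangle-k\big(\sqrt{1+|y-x|^2}-1\big)$$
is admissible. It is monotone for large $k$, because $V$ is bounded and Lipschitz.

For $x\in C$ put $u=P_C(x+V(x))-x$. Then $|u|\ge\varepsilon$, and $|V(x)-u|\le|V(x)|$ gives $\langle V(x),u\rangle\ge|u|^2/2$. For $y=P_C(x+tu)$ with $0<t\le1$, (2.2) yields
$$F(x,y)+\rho|y-x|^2\le-t|u|^2(0.49-4\rho t).$$
For any $\rho$, a small $t$ makes this uniformly negative. So (b) fails.

(d)⇒(a). By Proposition 3.2, $E(C)=0$. Put $\tau=\beta+2\gamma/r$, and let $y=T(x)$ minimize $G_x=F(x,\cdot)+\tau|\cdot-x|^2$ on $C$. From $G_x(y)\le0$ we get $|y-x|\le\gamma/\tau\le r/2$.

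By the optimality condition for Lipschitz functions [17], some limiting subgradient $\xi$ of $F(x,\cdot)$ at $y$ satisfies $-\xi-2\tau(y-x)\in N_C(y)$. We have $|\xi|\le\gamma$, and $\xi$ satisfies the uniform regularity inequality by passage to the limit. With (2.1), this gives

$$G_x(z)-G_x(y)\ge\Big(\tau-\beta-\frac{\gamma+2\tau|y-x|}{2r}\Big)|z-y|^2\qquad\forall z\in C.\tag{3.10}$$

The coefficient is at least $\gamma/(2r)$. So $T$ is single-valued, and adding (3.10) for two values of $x$ shows that it is uniformly continuous.

Approximate $T-I$ uniformly within $\eta$ by a bounded Lipschitz field $U$. Choose $\lambda\in(0,1]$ with $\lambda U\in\mathcal V$. By (2.3),
$$R_{\lambda U}(x)\ge\lambda|T(x)-x|/2-2\lambda\eta .$$
Since $E(C)=0$ and $\eta$ is arbitrary, there are $x_j\in C$ with $|T(x_j)-x_j|\to0$.

By (3.10), $F(x_j,z)+\rho|z-x_j|^2\ge-o(1)$ uniformly for $z\in C$ with $|z-x_j|\le\gamma/\rho$. For the other $z\in C$, the left side is nonnegative by the Lipschitz bound. □

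The criterion can be evaluated through Federer's curvature measure $\Phi=\Phi_0(C,\cdot)$. By [6], for a bounded Borel set $A$ and $0<t<r$, the volume of $\{d_C<t,\ P_Cx\in A\}$ is a polynomial in $t$. Its term of degree $n$ is $\operatorname{vol}B(0,t)\,\Phi(A)$.

For $0<\lambda\le1$, the map $x\mapsto P_Cx+\lambda(x-P_Cx)$ takes this set for $t=s$ bijectively onto the set for $t=\lambda s$. Its Jacobian $\det(P_C'+\lambda(I-P_C'))$ is positive, since $P_C$ is monotone. Comparing coefficients of $\lambda^n$ shows that $\Phi=\mu_C$ for $f=P_C$. Thus Proposition 3.1 gives

$$|\Phi|(\bar B(p,s))\le M_0,\qquad|\chi(S)-\Phi(K^\circ)|\le M_0\,(w(S)+g(S)).\tag{3.11}$$

In the next statement and its proof, the constants in $\lesssim$ and $\asymp$ depend only on $n$.

**Corollary 3.6.** *Let $n\ge2$, and let $C\subset\mathbb R^n$ be uniformly $r$-prox-regular.*

*(a) If $t\ge r$ and $\Phi(B(z,t))\ne0$, then*
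$$E(C\cap B(z,t))\lesssim t\,|\Phi(B(z,t))|^{-1/(n-1)}.$$

*(b) Let $Z$ be nonempty and $4$-separated, $C=\mathbb R^n\setminus\bigcup_{z\in Z}B(z,1)$ and $r=1$. Then*
$$E(C)\asymp h^{-1/(n-1)},\qquad h=\sup_{z\in\mathbb R^n,\ t\ge1}t^{1-n}\,\#(Z\cap B(z,t)).$$
*If $Z=4\mathbb Z^n$, then $E(C\cap B(0,t))\asymp t^{-1/(n-1)}$ for $t\ge2$.*

*(c) Let $C$ be a smooth submanifold without boundary, of dimension $d\ge2$. Let $h$ be the least constant such that $|\Phi(\Omega)|\le h\operatorname{Per}(\Omega)$ for all bounded $\Omega\subset C$ of finite perimeter, with $h=\infty$ if there is none. Then*
$$E(C)\asymp\min\{r,\ h^{-1/(d-1)}\}.$$

*Proof.* (a) Put $X=C\cap B(z,t)$ and $s=E(X)/200$, which we may assume positive. Let $S$ be a maximal $s$-separated subset of $X$. By Proposition 3.2, it is $M_0$-balanced. The centers whose balls meet $K\setminus X$ lie within $s$ of $\partial B(z,t)$, so there are $\lesssim(t/s)^{n-1}$ of them. Now (2.5) and (3.11) give $|\Phi(X)|\lesssim(t/s)^{n-1}$.

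(b) Here $\Phi$ is $(-1)^{n-1}$ times normalized surface measure on each boundary sphere. So the upper bounds follow from (a).

There are no gates. For an $s$-block, put $\varphi=\max\{0,1-d_K/s\}$ on $C$. It differs from the indicator of $K^\circ$ only within $2s$ of the rim. Hence $\int_C|\nabla\varphi|\lesssim s^{n-1}w(S)$.

Extend $\varphi$ into each hole by inversion, cutting off towards its mean on the annulus $1<|x-z|<2$. By the Poincaré inequality, the gradient estimate then holds on $\mathbb R^n$. We use the trace inequality [12, §1.4], valid for nonnegative measures $\nu$ and compactly supported Lipschitz $\varphi$:
$$\int|\varphi|\,d\nu\lesssim\sup_{z,\ t>0}\frac{\nu(B(z,t))}{t^{n-1}}\int_{\mathbb R^n}|\nabla\varphi| .$$
With $\nu=|\Phi|$, it gives $|\Phi(K^\circ)|\lesssim hs^{n-1}w(S)$. By (3.11), for a suitable $M=M(n)$, all blocks with $s\le h^{-1/(n-1)}$ are $M$-balanced. Since $h\ge1$, Theorem 3.4 gives the lower bound.

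For $X=C\cap B(0,t)$ and $Z=4\mathbb Z^n$, the relevant sets $K$ lie in $B(0,t+2)$. Restrict $\nu$ to this ball. The supremum in the trace inequality is then $\lesssim t$, and the same argument applies.

(c) Again there are no gates. The measure $\Phi$ has the Gauss–Bonnet density, whose absolute value is $\lesssim r^{-d}$. With $\varphi$ as above, the coarea formula gives
$$\Big|\int\varphi\,d\Phi\Big|\le h\int_C|\nabla\varphi|\lesssim hs^{d-1}w(S).$$
Hence $|\chi(S)|\lesssim(1+hs^{d-1})w(S)$, and Theorem 3.4 gives the lower bound.

For the upper bound we discretize as in [10]. Put $s=E(C)/200$, which we may assume positive. All $s$-blocks are $M_0$-balanced. Take a maximal $s$-separated subset of $C$. For each of its points $p$, let $G_p$ be the geodesic ball of radius $10s$. These balls are uniformly bi-Lipschitz to Euclidean balls and have bounded overlap.

Given $\Omega$, let $\pi_p$ be its perimeter in $G_p$. The Poincaré inequality gives
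$$\min\{\operatorname{vol}(G_p\cap\Omega),\ \operatorname{vol}(G_p\setminus\Omega)\}\lesssim s\pi_p .$$
Let $S$ consist of those $p$ for which $\Omega$ fills at least half of $G_p$. Summing over $p$, we get $\operatorname{vol}(K^\circ\triangle\Omega)\lesssim s\operatorname{Per}(\Omega)$.

If the ball of $p\in S$ meets the rim, some net point $q\notin S$ is within $2s$ of $p$. Then $s^d\lesssim\operatorname{vol}(G_p\cap G_q)\lesssim s(\pi_p+\pi_q)$. Therefore $w(S)\lesssim s^{1-d}\operatorname{Per}(\Omega)$.

By (2.5) and (3.11), $|\Phi(\Omega)|\lesssim s^{1-d}\operatorname{Per}(\Omega)$. Thus $h\lesssim E(C)^{1-d}$. Together with $E(C)\le r/50$, this finishes the proof. □

**Remark 3.7.**

1. On unbounded sets, approximate solutions cannot in general be replaced by exact ones. A connected noncompact smooth submanifold carries a nowhere vanishing tangent field, and multiplication by a positive function makes that field bounded and Lipschitz.
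2. The qualitative content of Corollary 3.6(c) corresponds to Weinberger's theorem [20]. The corollary adds the order of the residual, with constants independent of the manifold.
3. The constants in Proposition 3.2 are explicit. Those in Theorem 3.4 come from compactness and are not. We make no claim in infinite dimensions, or about the convergence of a particular proximal scheme.

## REFERENCES

[1] H. BEN-EL-MECHAIEKH AND W. KRYSZEWSKI, Equilibria of set-valued maps on nonconvex domains, *Trans. Amer. Math. Soc.*, **349** (1997), 4159–4179.

[2] J. BLOCK AND S. WEINBERGER, Aperiodic tilings, positive scalar curvature and amenability of spaces, *J. Amer. Math. Soc.*, **5** (1992), 907–918.

[3] M. BOUNKHEL AND B.R. AL-SENAN, An iterative method for nonconvex equilibrium problems, *J. Inequal. Pure Appl. Math.*, **7**(2) (2006), Art. 75.

[4] G.R. CHAMBERS, D. DOTTERRER, F. MANIN AND S. WEINBERGER, Quantitative null-cobordism, *J. Amer. Math. Soc.*, **31** (2018), 1165–1203.

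[5] B. CORNET AND M.-O. CZARNECKI, Necessary and sufficient conditions for the existence of (generalized) equilibria on a compact epi-Lipschitzian domain, *Comm. Appl. Nonlinear Anal.*, **7** (2000), 21–53.

[6] H. FEDERER, Curvature measures, *Trans. Amer. Math. Soc.*, **93** (1959), 418–491.

[7] I. FONSECA AND W. GANGBO, *Degree Theory in Analysis and Applications*, Oxford University Press, 1995.

[8] K. GOEBEL, On the minimal displacement of points under Lipschitzian mappings, *Pacific J. Math.*, **45** (1973), 151–163.

[9] O. HAZAIMAH, Iterative schemes for uniformly nonconvex equilibrium problems, arXiv:2502.05302 (2025).

[10] M. KANAI, Rough isometries, and combinatorial approximations of geometries of non-compact Riemannian manifolds, *J. Math. Soc. Japan*, **37** (1985), 391–413.

[11] T. KATO, D. KISHIMOTO AND M. TSUTAYA, Vector fields on noncompact manifolds, *Algebr. Geom. Topol.*, **24** (2024).

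[12] V.G. MAZ'YA, *Sobolev Spaces*, Springer, Berlin, 1985.

[13] J. MILNOR, *Topology from the Differentiable Viewpoint*, University Press of Virginia, 1965.

[14] M.A. NOOR AND K.I. NOOR, On equilibrium problems, *Appl. Math. E-Notes*, **4** (2004), 125–132.

[15] R.A. POLIQUIN, R.T. ROCKAFELLAR AND L. THIBAULT, Local differentiability of distance functions, *Trans. Amer. Math. Soc.*, **352** (2000), 5231–5249.

[16] J. RATAJ AND M. ZÄHLE, *Curvature Measures of Singular Sets*, Springer, Cham, 2019.

[17] R.T. ROCKAFELLAR AND R.J.-B. WETS, *Variational Analysis*, Springer, Berlin, 1998.

[18] A. SCHRIJVER, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.

[19] G.-H. SHI, The least number of fixed points of the identity mapping class, *Acta Math. Sinica*, **18** (1975), 192–202.

[20] S. WEINBERGER, Fixed-point theories on noncompact manifolds, *J. Fixed Point Theory Appl.*, **6** (2009), 15–25.
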